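# The Worst-Case Cost of Periodic Damping in Nonmonotone Gauss-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the truncated Gauss-Newton method of Fasano, Lampariello and Sciandrone, the matrix is damped once every $p$ iterations and the line search remembers $M$ past function values. We show that these two numbers jointly determine the exponent of the iteration complexity. Fix $p$ and $M$, and assume bounds on the initial value and, over the level set, on the Jacobian and the Hessian. Then the worst-case number of iterations needed to reduce the gradient norm to $\epsilon$ has exact order $\epsilon^{-(4-2^{-\nu})}$, where $\nu=\min\{p,M+1\}$. If the decrease term of the line search is replaced by the cube of the step length, the exponent becomes $3(3/2)^\nu$. With the Armijo term, exact inner solves and $\nu\ge2$, no uniform bound exists. An averaged reference value removes the dependence of the exponent on $\nu$. The lower bounds use smooth nonzero-residual problems that depend on $\epsilon$ but have fixed dimension. They hold for the published truncation rule or any tighter one, with backtracking by a constant factor or by safeguarded quadratic interpolation.

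**Keywords:** nonlinear least-squares, truncated Gauss-Newton method, nonmonotone line search, spacer steps, worst-case complexity

## 1. Introduction

Let $r:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, with Jacobian $J$. Our subject is the problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|r(x)\|^2 .$$
Writing $g_k=\nabla f(x_k)$, a Gauss-Newton type method obtains its search direction $d_k$ by solving, possibly inexactly,
$$B_kd=-g_k,\qquad B_k=J(x_k)^TJ(x_k)+\lambda_kI,\qquad \lambda_k\ge0. \tag{1}$$

Lampariello and Sciandrone [11] proposed to interfere with the pure iteration as little as possible. They take $\lambda_k>0$ only once every $p$ iterations, and they compare a trial value with the largest of the last $M+1$ function values, as in [10]. Fasano, Lampariello and Sciandrone [7] combined this scheme with truncated conjugate gradients (CG). They proved that limit points are stationary, without a global rate.

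The damped iterations act as spacer steps (see [2]). Under a monotone line search, the progress made by a spacer step is permanent. Under a nonmonotone one, the undamped steps that follow are allowed to give it back. We ask how much of it they can give back, and what this costs in the worst case.

In the complexity results known to us, the memory affects only constants. The bound $O(\epsilon^{-2})$ for reaching $\|g_k\|\le\epsilon$ was proved for nonmonotone line searches by Cartis, Sampaio and Toint [4], and for more general reference values by Grapiglia and Sachs [8, 9]. The bound of Azmi and Bernreuther [1] for a nonsmooth problem class has a constant exponential in the memory, but again the exponent is two. These analyses control the direction at every iteration. So do those of the Levenberg-Marquardt method [15] and of restarted nonlinear CG [5]. They do not apply when most directions may be almost orthogonal to the gradient.

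In this paper we determine the exact exponent for the decrease terms $\gamma\alpha^a\|d_k\|^b$ with $2\le a\le b\le 2a$, under bounds on $f(x_0)$, $J$ and $\nabla^2f$. The family contains the parabolic term of [6], the term $(a,b)=(2,3)$ of [7, 11], and the cubic term used in [13]. Each undamped step can reduce the surviving progress to a power of itself, and this can happen $\min\{p,M+1\}-1$ times in a row. The exponent is therefore obtained by iterating an affine map. For the last two terms, the result separates the max-type rule of [10] from the averaged rule of Zhang and Hager [16] by a power of $\epsilon$.

Section 2 states the algorithm and proves the upper bound. In Section 3 we construct problems on which the algorithm follows a prescribed sequence of steps. Building slow examples by interpolation goes back to Cartis, Gould and Toint [3], and Whitney's extension technique was used for Gauss-Newton counterexamples by Mascarenhas [12]. Section 4 derives the matching lower bounds, and Section 5 compares the exponents.

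## 2. The algorithmic scheme and an upper bound

The following scheme is considered in exact arithmetic.

**Periodically Damped Gauss-Newton Algorithm (PDGN)**

**Data.** $x_0\in\mathbb R^n$, integers $p\ge1$ and $M\ge0$, $\bar\lambda>0$, $\omega\in[0,1]$, $0<\sigma_1\le\sigma_2<1$.

**Step 0.** Set $k=0$ and $R_0=f(x_0)$.

**Step 1.** If $g_k=0$, stop. Set $\lambda_k=\min\{\bar\lambda,\|g_k\|^\omega\}$ if iteration $k$ is damped, and $\lambda_k=0$ otherwise.

**Step 2.** Choose $\eta_k\in[0,1)$. Apply CG to (1), starting from zero, and let $d_k$ be the first iterate with $\|B_kd_k+g_k\|\le\eta_k\|g_k\|$.

**Step 3.** Set $\alpha=1$. While $f(x_k+\alpha d_k)>R_k-\phi_k(\alpha)$, multiply $\alpha$ by a factor in $[\sigma_1,\sigma_2]$.

**Step 4.** Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$. Compute $R_{k+1}$, set $k=k+1$, and go to Step 1.

Three choices remain to be specified. We write $f_k=f(x_k)$ and $\kappa_k=-g_k^Td_k$.

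*Damping schedule.* In the **periodic** schedule, an iteration is damped when it is preceded by $p-1$ consecutive undamped ones; we then put $q=p$. In the **adaptive** schedule, it is also damped when the preceding iteration was undamped and rejected the unit stepsize; we then put $q=\min\{p,2\}$. The latter is our reading of the implementation in [7, Section 4].

*Reference value.* The **max rule** is $R_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}$. The **averaged rule** is $R_{k+1}=(1-\zeta_k)R_k+\zeta_kf_{k+1}$, with prescribed weights $\zeta_k\in[\zeta,1]$ and $\zeta>0$. For the averaged rule we set $M=0$ by convention.

*Decrease term.* The **power term** is $\phi_k(\alpha)=\gamma\alpha^a\|d_k\|^b$, with $2\le a\le b\le2a$. The **Armijo term** is $\phi_k(\alpha)=\gamma\alpha\kappa_k$. In both cases $\gamma\in(0,1)$.

Algorithm TNMGN of [7] corresponds to the periodic schedule, the max rule, $(a,b)=(2,3)$ and $\omega=1$.

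We define $\nu=\min\{q,M+1\}$, $\theta=a-b/2\ge0$, and
$$e_0=2+\omega,\qquad e_{i+1}=\theta e_i+2(b-a). \tag{2}$$
Since $2(e_1-e_0)=(a-2)e_0+(b-a)(4-e_0)\ge0$ and $\theta\ge0$, the sequence $\{e_i\}$ is nondecreasing.

The problem class is described by one constant $L$.

**Assumption A.** $f(x_0)\le L$, and on $\Omega=\{x:f(x)\le f(x_0)\}$ we have $\|J(x)\|^2\le L$ and $\|\nabla^2f(x)\|\le L$.

This holds for some $L$ whenever $\Omega$ is compact, as is assumed in [7]. Let $N(\epsilon)$ be the first $k$ with $\|g_k\|\le\epsilon$. In this section, $\lesssim$ and $\gtrsim$ hide positive constants depending only on $L$ and on the parameters of the algorithm.

As $g_k$ lies in the range of $B_k$, CG is well defined [7, Proposition 1]. Its $i$th iterate $y$ minimizes $g_k^Ty+\frac12y^TB_ky$ on the $i$th Krylov subspace. Hence $-g_k^Ty=y^TB_ky$, and this quantity is nondecreasing in $i$. Comparison with the first iterate gives
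$$\kappa_k\ge\|g_k\|^2/\|B_k\|,\qquad \kappa_k\ge\lambda_k\|d_k\|^2. \tag{3}$$
Thus Step 3 terminates. For both reference rules we have $0\le f_k\le R_k$ and $R_{k+1}\le R_k$, so the iterates stay in $\Omega$. We put
$$t_k=\alpha_k\|d_k\|,\qquad \phi_k=\phi_k(\alpha_k),\qquad h_k=R_k-f_k .$$

We first estimate how much of the slack $h_k$ survives one step.

**Proposition 1.** *Let Assumption A hold, let the power term be used, and let $\|g_k\|>\epsilon$ with $\epsilon\in(0,1]$. Then,*

*(i) if iteration $k$ is damped or $\alpha_k=1$, we have $\phi_k\gtrsim\epsilon^{e_1}$;*

*(ii) if $\alpha_k<1$, we have $\phi_k\gtrsim\min\{h_k,\ h_k^\theta\epsilon^{2(b-a)}\}$.*

**Proof:** If $\alpha_k=1$, then $\|d_k\|\ge\kappa_k/\|g_k\|\gtrsim\epsilon$ by (3). So $\phi_k\gtrsim\epsilon^b\ge\epsilon^{e_1}$, because $b=2\theta+2(b-a)\le e_1$.

Let $\alpha_k<1$, and let $\alpha'\in[\alpha_k,\alpha_k/\sigma_1]$ be the last rejected stepsize. We claim that
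$$h_k+\alpha'\kappa_k\le\tfrac L2\alpha'^2\|d_k\|^2+\phi_k(\alpha'). \tag{4}$$
If the segment from $x_k$ to $x_k+\alpha'd_k$ lies in $\Omega$, this follows from the rejection and Taylor's theorem. Otherwise the segment first leaves $\Omega$ at some $\alpha''\in(0,\alpha')$, where $f$ equals $f(x_0)\ge R_k$. Then $h_k+\alpha''\kappa_k\le\frac L2\alpha''^2\|d_k\|^2$. Dividing by $\alpha''^2$ shows that this inequality persists for larger stepsizes, and (4) follows again.

From (4) we obtain $h_k+\alpha_k\kappa_k\lesssim t_k^2+\phi_k$. We also have the identity
$$\phi_k=\gamma\,t_k^{2\theta}\,(t_k\|d_k\|)^{b-a}. \tag{5}$$
If $\phi_k>t_k^2$, then $\phi_k\gtrsim h_k$. If $\phi_k\le t_k^2$, then $t_k^2\gtrsim h_k$ and $t_k\|d_k\|\gtrsim\kappa_k\gtrsim\epsilon^2$, so (5) gives $\phi_k\gtrsim h_k^\theta\epsilon^{2(b-a)}$. This proves (ii).

Finally, let iteration $k$ be damped, with $\alpha_k<1$. Since $\|g_k\|\le2L$ and $\omega\le1$, (3) yields $t_k\le\|d_k\|\le\|g_k\|/\lambda_k\lesssim1$. Hence $\phi_k\lesssim t_k^2$, and as above $t_k\|d_k\|\gtrsim\kappa_k\gtrsim\epsilon^2$. Using (3) again,
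$$t_k^2\gtrsim\kappa_k^2/\|d_k\|^2\ge\kappa_k\lambda_k\gtrsim\epsilon^{e_0}.$$
Substitution in (5) completes the proof of (i). ∎

Iterating this estimate gives the upper bound.

**Proposition 2.** *Let Assumption A hold and let the power term be used. For either schedule, either reference rule, and any choice of the $\eta_k$ and of the backtracking factors,*
$$N(\epsilon)\lesssim\epsilon^{-e_\nu},\qquad 0<\epsilon\le1 .$$

**Proof:** Let $k$ be a damped iteration with $k+M<N(\epsilon)$, and put $\Delta=R_k-R_{k+M+1}$. It suffices to show that $\Delta\gtrsim\epsilon^{e_\nu}$. Indeed, one of any $p$ consecutive iterations is damped, so the reference value then drops by this amount in every $p+M$ iterations, while it remains in $[0,L]$.

For the averaged rule, $\nu=1$ and $\Delta\ge\zeta\phi_k$, so Proposition 1(i) applies.

Consider the max rule. For $k\le j\le k+M$, let $j'\in[k,j]$ be the last iteration that is damped or has unit stepsize, and put $i_j=1+j-j'$. Both schedules ensure $i_j\le q$, hence $i_j\le\nu$. Let $c$ be a constant valid in both parts of Proposition 1, and define
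$$c_1=c,\qquad c_{i+1}=\min\{c_i,\ c\,c_i/2,\ c\,(c_i/2)^\theta\}.$$

Suppose that $\Delta\le\frac12c_\nu\epsilon^{e_\nu}$. We show by induction on $j$ that $\phi_j\ge c_{i_j}\epsilon^{e_{i_j}}$. If $i_j=1$, this is Proposition 1(i). If $i_j=i+1\ge2$, then $\alpha_j<1$ and $i_{j-1}=i$, so that
$$h_j\ge R_j-R_{j-1}+\phi_{j-1}\ge c_i\epsilon^{e_i}-\Delta\ge\tfrac12c_i\epsilon^{e_i}.$$
Proposition 1(ii), together with (2) and $e_{i+1}\ge e_i$, gives $\phi_j\ge c_{i+1}\epsilon^{e_{i+1}}$.

It follows that $f_{j+1}\le R_k-c_\nu\epsilon^{e_\nu}$ for $j=k,\dots,k+M$. The largest of these values is $R_{k+M+1}$, so $\Delta\ge c_\nu\epsilon^{e_\nu}$, a contradiction. Therefore $\Delta>\frac12c_\nu\epsilon^{e_\nu}$. ∎

## 3. A construction of problems with prescribed steps

From now on we make the following assumption on Step 3.

**Assumption B.** The backtracking factor is either a constant $\sigma$, or the projection onto $[\sigma_1,\sigma_2]$ of the quadratic interpolation value
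$$\frac{\alpha\kappa_k}{2\,[f(x_k+\alpha d_k)-f_k+\alpha\kappa_k]}. \tag{6}$$
In the second case we write $\sigma=\sigma_1$.

We use Whitney's partition of unity [14, Chapter VI, §1] in the following form. Let $Z=\{x_0,\dots,x_{N-1}\}$ consist of distinct points of $\mathbb R^n$, and let $\delta(x)=\operatorname{dist}(x,Z)$. There are nonnegative $C^\infty$ functions $\chi_k$ with sum one, such that $\chi_k=1$ near $x_k$ and, for $x\notin Z$,
$$x\in\operatorname{supp}\chi_k\ \Rightarrow\ \|x-x_k\|\le C_n\delta(x),\qquad \sum_k\|\nabla^i\chi_k(x)\|\le C_n\delta(x)^{-i}\quad(i=1,2). \tag{7}$$
The constant $C_n$ depends only on $n$. To obtain $\chi_k$, assign each Whitney cube of $\mathbb R^n\setminus Z$ to a nearest point of $Z$, and add the functions of the cubes assigned to $x_k$.

Let $\epsilon\in(0,\frac12]$, let $N$ be a multiple of $q$, and put
$$K=\{q-1,2q-1,\dots,N-1\},\qquad \tau=\epsilon^{e_0/2}\le\epsilon .$$
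We prescribe positive numbers $\tau_k$ and $\mu_k$ for $0\le k<N$. Up to constants, $\tau_k$ will be the length of step $k$, and $\mu_k$ the singular value of the Jacobian that determines its direction. The size of the decrease term will be at most of order
$$\psi_k=\tau_k^a(\epsilon/\mu_k)^{b-a}\quad\text{(power term)},\qquad \psi_k=\epsilon\mu_k\tau_k\quad\text{(Armijo term)}.$$
Given an integer $s\ge1$ and a constant $C_0$, we impose the following conditions.

(a) For $k\in K$, $\tau_k=\tau$ and $\mu_k=\tau/(2\epsilon)$. For $k\notin K$, $\tau_k\le\tau_{k-1}$ and $\mu_k\le\tau_k/(4\epsilon)$, where $\tau_{-1}=\tau$.

(b) On each residue class of $k$ modulo $2q$, $\mu_k$ takes at most $s$ values.

(c) $\psi_k\le C_0\min\{\tau_k,\tau_{k+1}\}^2$ for $k\le N-2$, and $\sum_{k=M}^{N-1}\min_{k-M\le j\le k}\psi_j\le C_0$.

(d) The truncation rule gives $\eta_k\le\mu_k/24$ whenever $\|g_k\|\le2\epsilon$.

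These conditions suffice to produce a run of length $N$.

**Proposition 3.** *Let Assumption B and conditions (a)–(d) hold, and put $n=2qs+1$. Then there are a $C^\infty$ map $r:\mathbb R^n\to\mathbb R^{2n+1}$ and a starting point for which $N(\epsilon)\ge N$. The level sets of $f$ are compact, and Assumption A holds with a constant $L$ depending only on $s$, $C_0$ and the parameters of the algorithm.*

**Proof:** Here $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $s$, $C_0$ and the parameters of the algorithm. We first define a sequence of points, values and gradients, and then a problem on which the algorithm generates it.

*The sequence.* Reserve one coordinate vector $v$ of $\mathbb R^n$. By (b), we can assign a different one of the remaining coordinate vectors to each pair $(k\bmod 2q,\ \mu_k)$ that occurs; call it $v_k$. Let $A$ be the diagonal matrix with $Av_k=\mu_k^2v_k$ and with all other diagonal entries equal to one. Let $\bar k$ be the least element of $K$ with $\bar k\ge k$. Define
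$$g_k=\begin{cases}-\epsilon\,(v+\mu_kv_k),&k\in K,\\ -\epsilon\,(v+\mu_{\bar k}v_{\bar k}+\mu_kv_k),&k\notin K.\end{cases}$$
By (a), $\mu_{\bar k}\le\frac12$, and $\mu_k\le\mu_{\bar k}/2$ for $k\notin K$. Hence $\epsilon<\|g_k\|<2\epsilon$.

Put $\lambda_k=\min\{\bar\lambda,\|g_k\|^\omega\}$ for $k\in K$, and $\lambda_k=0$ otherwise. Let $A_k=A+\lambda_kI$. Then $\lambda_k\le\min\{1,8\mu_k^2\}$ and $g_k^TA_k^{-1}g_k\le3\epsilon^2$.

Start from $x_0=0$ and $R_0=F_0$, where the constant $F_0\ge1$ is fixed below. For $k\le N-2$, as long as $F_k\ge1$, define
$$d_k=-\frac{A_k^{-1}g_k}{1+g_k^TA_k^{-1}g_k/(2F_k)},\qquad x_{k+1}=x_k+\alpha_kd_k,\qquad F_{k+1}=R_k-2\phi_k. \tag{8}$$
Here $\alpha_k$ is the largest integer power of $\sigma$ not exceeding $\tau_k\mu_k/\epsilon$, so that $\alpha_k<1$. The reference values $R_k$ are computed from the $F_j$.

The denominator in (8) lies in $[1,2]$. The entries of $d_k$ are nonnegative, and they vanish outside the coordinates $v,v_k,v_{\bar k}$. Direct inspection gives
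$$v_k^Td_k\asymp\|d_k\|\asymp\epsilon/\mu_k,\qquad t_k\asymp\tau_k,\qquad \alpha_k\kappa_k\lesssim\epsilon\mu_k\tau_k\le\tau_k^2,\qquad \phi_k\lesssim\psi_k, \tag{9}$$
with constants independent of $F_0$.

For the max rule, $R_{k+1}=F_0$ if $k<M$. For $k\ge M$,
$$R_{k+1}=\max_{k-M\le j\le k}(R_j-2\phi_j)\ge R_k-2\min_{k-M\le j\le k}\phi_j .$$
For the averaged rule, $R_{k+1}\ge R_k-2\phi_k$, which is the same bound with $M=0$. By (c) and (9), $F_0-F_{k+1}\lesssim1$. We can therefore fix $F_0\lesssim1$ so that, inductively, $F_k\ge1$ for all $k<N$.

*Compatibility of the data.* The slack $h_k=R_k-F_k$ satisfies $h_0=0$ and $0\le h_{k+1}\le2\phi_k$. So by (c),
$$h_k\lesssim\tau_k^2,\qquad |F_{k+1}-F_k|=|h_k-2\phi_k|\lesssim\tau_k^2. \tag{10}$$
By (a), $\|g_{k+1}-g_k\|\le2\tau_k$. All steps have nonnegative entries, so for $k<j$ we have $\|x_j-x_k\|\asymp\tau_k+\dots+\tau_{j-1}$.

Let $T_k(x)=F_k+g_k^T(x-x_k)$. For $k<j$,
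$$F_j-T_k(x_j)=\sum_{i=k}^{j-1}\big[F_{i+1}-F_i+\alpha_i\kappa_i+(g_i-g_k)^T(x_{i+1}-x_i)\big].$$
By (9) and (10), this is at most a constant times $\|x_j-x_k\|^2$ in absolute value. Consequently, for all $j$, $k$ and $x$,
$$\|g_j-g_k\|\lesssim\|x_j-x_k\|,\qquad |T_j(x)-T_k(x)|\lesssim\|x-x_j\|^2+\|x-x_k\|^2. \tag{11}$$

*Separation of the trial points.* Let $z=x_k+\alpha d_k$ with $\alpha\ge\alpha_k/\sigma$. We claim that
$$\|z-x_j\|\gtrsim\|z-x_k\|\qquad\text{for all } j<N. \tag{12}$$

Suppose first that $j\le\bar k+q+1$. No index in $(k,\bar k+q]$ is congruent to $k$ modulo $2q$, so the steps with these indices do not change the coordinate $v_k$. No step decreases that coordinate. Hence $v_k^Tx_j\le v_k^Tx_{k+1}$, and by (9),
$$\|z-x_j\|\ge v_k^T(z-x_{k+1})\ge(1-\sigma)\,\alpha\,v_k^Td_k\gtrsim\|z-x_k\| .$$

Suppose now that $j>\bar k+q+1$, and let $w=v_{\bar k+q}$. Then $w^Td_k=0$. At least $(j-k)/(4q)$ of the indices $\bar k+q,\bar k+3q,\dots$ are smaller than $j$, and each of these steps increases the coordinate $w$ by an amount $\gtrsim\tau$. Therefore
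$$\|z-x_j\|\ge w^T(x_j-x_k)\gtrsim(j-k)\tau\gtrsim\|x_j-x_k\| ,$$
and (12) follows from the triangle inequality.

*The problem.* For a constant $\Lambda\ge1$, let
$$P_k(x)=T_k(x)+\Lambda\|x-x_k\|^2,\qquad F=\sum_k\chi_kP_k .$$
Then $F$ is $C^\infty$, with $F(x_k)=F_k$ and $\nabla F(x_k)=g_k$.

For $z$ as in (12), put $\rho=\|z-x_k\|\gtrsim\tau_k$. By (11) and (12), $P_j(z)\ge T_k(z)+(\Lambda-C)\|z-x_j\|^2$ for every $j$, where $C\lesssim1$. For $\Lambda\ge2C$, this gives
$$F(z)-F_k+\alpha\kappa_k\gtrsim\Lambda\rho^2 .$$
On the other hand, $h_k\lesssim\rho^2$ and $\alpha\kappa_k\lesssim\rho\tau_k\lesssim\rho^2$, by (9) and (10). We can thus fix $\Lambda\lesssim1$ so that, at every such $z$,
$$F(z)>R_k,\qquad \frac{\alpha\kappa_k}{2\,[F(z)-F_k+\alpha\kappa_k]}<\sigma_1. \tag{13}$$

To bound the Hessian at $x\notin Z$, take a nearest point $x_j$ and write $F=P_j+\sum_k\chi_k(P_k-P_j)$. If $x\in\operatorname{supp}\chi_k$, then (7) and (11) give
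$$|P_k(x)-P_j(x)|\lesssim\delta(x)^2,\qquad \|\nabla P_k(x)-\nabla P_j(x)\|\lesssim\delta(x),$$
and $\nabla^2P_k=\nabla^2P_j$. By (7) and continuity, $\|\nabla^2F\|\le H$ on $\mathbb R^n$ for some $H\lesssim1$.

Since $F_k\ge1$ and $\|g_k\|\le1$, we have $P_k(x)\ge\frac12(1+\|x-x_k\|^2)$. Hence $F\ge\frac12(1+\delta^2)$, so $F$ is positive and coercive. Positivity and the Hessian bound imply $\|\nabla F\|^2\le2HF$.

Denoting the coordinates of $x$ by $x^{(i)}$, define
$$r(x)=\Big(\sqrt{2F(x)},\ \big(\cos(\sqrt{A_{ii}}\,x^{(i)}),\ \sin(\sqrt{A_{ii}}\,x^{(i)})\big)_{i=1}^n\Big).$$
Then
$$f=F+\frac n2,\qquad J^TJ=A+\frac{\nabla F\,\nabla F^T}{2F},\qquad \|J\|^2\le1+H .$$
So Assumption A holds with $L\lesssim1$, and the level sets are compact.

*The run of the algorithm.* Suppose that the algorithm has reached $x_k$, $k\le N-2$, along the sequence (8). All earlier unit stepsizes were rejected, so under either schedule iteration $k$ is damped exactly when $k\in K$. Thus $B_k=A_k+g_kg_k^T/(2F_k)$. By the Sherman-Morrison formula, $d_k$ is the exact solution of (1).

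We check that CG is not truncated earlier. The Krylov subspaces of $B_k$ and $A_k$ generated by $g_k$ coincide. Their maximal dimension $\ell\in\{2,3\}$ is the number of nonzero entries of $g_k$, because the corresponding eigenvalues $z_1,\dots,z_\ell$ of $A_k$ are distinct. An iterate $y$ of index less than $\ell$ has residual
$$B_ky+g_k=\beta g_k+A_ky=\beta\,\Pi(A_k)g_k,\qquad \beta=1+\frac{g_k^Ty}{2F_k}\ge1-\tfrac32\epsilon^2\ge\tfrac12 ,$$
where $\Pi$ is a polynomial with $\Pi(0)=1$ and $\deg\Pi<\ell$. Lagrange interpolation gives
$$1\le\max_i|\Pi(z_i)|\cdot\sum_i\prod_{j\ne i}\frac{z_j}{|z_i-z_j|}.$$
The sum is less than 6. Indeed, for $k\notin K$ consecutive nodes have ratio at least 4, so each factor is at most $4/3$. For $k\in K$ the two nodes are at most 2 and differ by at least $3/4$.

Every nonzero entry of $g_k$ has modulus at least $\epsilon\mu_k$. Hence, by (d),
$$\|B_ky+g_k\|\ge\epsilon\mu_k/12>\eta_k\|g_k\| ,$$
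and Step 2 returns $d_k$.

By (13), Step 3 rejects $1,\sigma,\dots,\alpha_k/\sigma$, and the projection of (6) equals $\sigma_1$ each time. It then accepts $\alpha_k$, by (8). The algorithm therefore generates $x_0,\dots,x_{N-1}$, and $\|g_k\|>\epsilon$ at each of these points. ∎

## 4. Sharpness of the bound

We consider truncation rules satisfying, for some constant $\bar\eta$,
$$\eta_k\le\bar\eta\,\min\{1/(k+1),\ \|g_k\|\}. \tag{14}$$
This includes the rule used in [7, Section 4], as well as exact solution of (1). Under (14), CG is guaranteed to detect very small singular values only after many outer iterations. For this reason the example below lengthens its chains of undamped steps in stages.

**Proposition 4.** *Let the power term be used, with either schedule and either reference rule, and let Assumption B and (14) hold. There are $L$ and $\epsilon_0>0$, depending only on the parameters of the algorithm and on $\bar\eta$, with the following property. For every $\epsilon\in(0,\epsilon_0]$ there is a $C^\infty$ problem in $n=2q\nu+1$ variables, with compact level sets and satisfying Assumption A, for which*
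$$N(\epsilon)\ge\epsilon^{-e_\nu}.$$

**Proof:** Let $N$ be the least multiple of $q$ with $N\ge\epsilon^{-e_\nu}$. For $0\le k<N$, define
$$\nu_k=\min\{i\ge1:\ q\lfloor k/q\rfloor<\epsilon^{-e_i}\}\le\nu .$$
Let $m_k\in\{1,\dots,q\}$ be congruent to $k+2$ modulo $q$, so that $m_k=1$ exactly when $k\in K$. Put
$$i_k=\min\{m_k,\nu_k\},\qquad \tau_k=\epsilon^{e_{i_k-1}/2}.$$
Take $\mu_k=\tau_k/(2\epsilon)$ for $k\in K$, and $\mu_k=\tau_k/(4\epsilon)$ otherwise. We verify the conditions of Proposition 3 with $s=\nu$.

The sequence $\nu_k$ is nondecreasing, and it changes only after an index in $K$. Hence $i_{k+1}\le i_k+1$ for all $k$, and $i_k\ge i_{k-1}$ for $k\notin K$, $k\ge1$. Moreover $i_0=1$, and $i_k=1$ on $K$. Conditions (a) and (b) follow.

By (2),
$$\psi_k\asymp\tau_k^{2\theta}\epsilon^{2(b-a)}=\epsilon^{e_{i_k}}\le\min\{\tau_k,\tau_{k+1}\}^2 ,$$
which is the first part of (c).

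Since $\nu\le q$, the indices with $m_j<\nu$ occur in runs of length at most $\nu-1\le M$. So every interval $[k-M,k]$ contains an index $j$ with $m_j\ge\nu$, and for it $i_j=\nu_j\ge\nu_{k-M}$. At most $\epsilon^{-e_i}+q$ indices have $\nu_k=i$. Therefore
$$\sum_{k=M}^{N-1}\min_{k-M\le j\le k}\psi_j\lesssim\sum_{k<N}\epsilon^{e_{\nu_k}}\le\sum_{i=1}^\nu(\epsilon^{-e_i}+q)\,\epsilon^{e_i}\le\nu(q+1).$$
Thus (c) holds with $C_0$ independent of $\epsilon$.

It remains to check (d), so let $\|g_k\|\le2\epsilon$. If $i_k=1$, then $\mu_k\ge\epsilon^{1/2}/4$, while $\eta_k\le2\bar\eta\epsilon$. If $i_k\ge2$, then $\nu_k\ge i_k$ implies $k\ge\epsilon^{-e_{i_k-1}}=\tau_k^{-2}$. In that case $\eta_k\le\bar\eta\tau_k^2\le4\bar\eta\epsilon^2\mu_k$. In both cases (d) holds for small $\epsilon$, and Proposition 3 applies. ∎

For the Armijo term, the combination of memory and undamped steps destroys the bound altogether.

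**Proposition 5.** *Let the Armijo term be used, with either schedule and either reference rule.*

*(i) If $\nu=1$, then $N(\epsilon)\lesssim\epsilon^{-e_0}$ for $\epsilon\in(0,1]$, under Assumption A. Under Assumption B and (14), this order is attained for small $\epsilon$, with $n=2q+1$ and a fixed $L$.*

*(ii) If $\nu\ge2$, $\eta_k=0$ for all $k$, and Assumption B holds, there is a constant $L$ with the following property. For each $\epsilon\in(0,\frac12]$, $N(\epsilon)$ is unbounded over the $C^\infty$ problems in $2q+1$ variables that have compact level sets and satisfy Assumption A.*

**Proof:** (i) Inequality (4) also holds for the Armijo term. At a damped iteration with $\alpha_k<1$, it gives $\alpha_k\gtrsim\kappa_k/\|d_k\|^2\ge\lambda_k$. Hence $\phi_k\gtrsim\epsilon^{e_0}$ at every damped iteration with $\|g_k\|>\epsilon$, whether or not $\alpha_k=1$.

When $\nu=1$, either $M=0$ or all iterations are damped. In both cases $R_k-R_{k+M+1}\gtrsim\epsilon^{e_0}$ for damped $k$ with $k+M<N(\epsilon)$. The upper bound follows as in Proposition 2.

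For the lower bound, let $N$ be the least multiple of $q$ with $N\ge\epsilon^{-e_0}$. Take $\tau_k=\tau$ for all $k$, and $\mu_k=\tau/(4\epsilon)$ for $k\notin K$. Then $\psi_k\le\tau^2$, so (a)–(c) hold with $s=1$ and $C_0=q+1$. Condition (d) is checked as in the case $i_k=1$ above.

(ii) Let $N$ be any multiple of $q$. Take $\tau_k=\tau$ for all $k$, and $\mu_k=\tau/(4\epsilon N)$ for $k\notin K$. Then $\psi_k\le\tau^2$ for all $k$, and $\psi_k\le1/N$ for $k\notin K$. Since $q\ge2$ and $M\ge1$, every $M+1$ consecutive indices include one outside $K$. Thus (a)–(d) hold with $s=C_0=1$, and Proposition 3 gives $N(\epsilon)\ge N$. ∎

## 5. Comparison of the exponents

Table 1 collects the exponents given by Propositions 2, 4 and 5 for the damping parameter of [7], that is, for $\omega=1$. The third and fourth columns use the values $p=20$ and $M=10$ adopted there.

*Table 1. Exact worst-case exponent of $1/\epsilon$, under Assumptions A and B and rule (14). "None" refers to exact inner solves.*

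| Decrease term | Max rule | Max rule, periodic ($\nu=11$) | Max rule, adaptive ($\nu=2$) | Averaged rule, $M=0$, or $p=1$ |
|---|---|---|---|---|
| $\gamma\alpha^2\Vert d\Vert^2$ | $3$ | $3$ | $3$ | $3$ |
| $\gamma\alpha^2\Vert d\Vert^3$ | $4-2^{-\nu}$ | $4-2^{-11}$ | $15/4$ | $7/2$ |
| $\gamma\alpha^3\Vert d\Vert^3$ | $3(3/2)^\nu$ | $\approx259.5$ | $27/4$ | $9/2$ |
| Armijo | none if $\nu\ge2$ | none | none | $3$ |

Neither memory alone nor infrequent damping alone changes the exponent; only their combination does. The effect is not caused by the vanishing of $\lambda_k$. For $\omega=0$ the damped directions are gradient-related, yet the second and third rows have exponents $4-2^{1-\nu}$ and $2(3/2)^\nu$.

The table gives a worst-case justification for two choices made in [7]. The factor $\alpha^2$ keeps the exponent below four for all $p$ and $M$, whereas the similar-looking $\alpha^3$ makes it grow exponentially in $\nu$. The adaptive schedule lowers the exponent to $15/4$ whenever $p\ge2$ and $M\ge1$.

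The exponent $7/2$ can be recovered for any $p$ by using the averaged rule. It can also be recovered by discarding the stored function values after each damped step. In that case $R_{k+1}=f_{k+1}\le R_k-\phi_k$ at damped iterations, and Proposition 1(i) gives the bound directly.

Finally, these results count outer iterations, not function evaluations, and their constants depend on $p$ and $M$. The examples have nonzero residual and vary with $\epsilon$, and no uniform bound on the diameter of their level sets is claimed. We do not determine the worst-case rate on a single fixed problem.
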